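# When Counting meets Contextual Fingerprints: A Short Proof of the *Nadege* Approximation Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—The anomaly detection framework *Nadege* of Lesfari and Giroire estimates Weisfeiler-Lehman features from a random sample of node pairs. Its main theorem states that one sample of a prescribed size is accurate for all hosts at once. The published proof splits the error over colors and coordinates, then applies Hoeffding's inequality to each piece.**

**In this paper, we prove the theorem by expanding one power of the whole error and counting the terms that do not vanish. The only tail inequality involved is Markov's. We recover the full guarantee with a smaller sample, whose size does not depend on the number of colors.**

## I. Introduction

Graph kernels based on the Weisfeiler-Lehman (WL) algorithm compare graphs through histograms of colors. When colors are attached to pairs of nodes, exact histograms are expensive, and it is natural to estimate them by sampling.

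Lesfari and Giroire [5] take this route in *Nadege*. Their main guarantee [5, Theorem 2] says that, with probability at least $\nu$, the sampled features of every host are within $\varepsilon$ of the exact ones. Its proof divides the tolerance among the colors, and again between two coordinates through a multivariate lemma. It then imports Hoeffding's inequality and reassembles the pieces by union bounds.

The observation behind our proof is that no decomposition is needed. An even power of the Frobenius error is a sum of products of inner products. A product has mean zero as soon as some draw appears in it exactly once, and a crude count of the other products already beats the published sample size.

We make the following contributions.

- We give a self-contained proof of [5, Theorem 2], including its explicit sample size. It uses no auxiliary lemma, exponential moment or martingale.
- The same proof removes the number of colors from the sample size and needs only limited independence between the draws.
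- We show that the other theorem of [5], a mixing bound unrelated to the sampling guarantee, is false as stated.

Section II discusses earlier proofs and Section III states the results. Section IV compares the arguments, and Section V concludes. Complete proofs are in Appendix VI.

## II. Related work

**Sampling for graph kernels.** The closest works to ours are [5] and [6]. In [6], Morris, Kersting and Mutzel approximate a local $k$-WL histogram by sampling, and analyze it with Hoeffding's inequality [4] and a union bound over colors. The proof in [5] follows the same plan with two counts per color. Both sample sizes grow at least linearly with the number of colors.

**Dimension-free concentration.** It is known that learning a discrete distribution in Euclidean norm takes a number of samples independent of its support; see Waggoner [12] and Canonne [2]. The usual proof bounds the expected error by a variance computation and then applies McDiarmid's inequality. Pinelis [8] proves a Hoeffding-type inequality for vector-valued martingales. A recent paper [7, Lemma 1] obtains a Hilbert-space moment bound of the kind we need from bounded differences and orthogonality. These results give the order of our sample size, so we do not claim that order as new. We use none of them.

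**The moment method.** Expanding an even moment and discarding the terms with an unrepeated index is a classical idea, familiar from Cantelli's proof of the strong law [3]. Even moments are also the standard tool for scalar sums under limited independence [1], [9]. Our count of the remaining terms is the textbook one from that setting (see, e.g., [11, Chapter 3]). What we add is the observation that this count, applied to whole feature matrices, replaces the entire analysis of [5] with no loss in its constant.

## III. Framework description

### A. Preliminaries and Notation

Let $\mathcal S$ be a finite nonempty set of activity graphs, one per host. The merge graph $\mathcal M$ is their union together with a source $s_u$, joined to the first layer of each graph, and a sink $t_u$, joined to the last layer of each graph. Let $\mathcal P$ be the set of pairs of nodes of $\mathcal M$.

The 2-WL procedure colors each pair by its isomorphism type, then refines the coloring for $\theta$ rounds. We write $\Sigma_r$ for the set of colors at round $r$. As in [5], $|\Sigma_\theta|$ is an upper bound on the number of colors in a round. The refinement rule itself plays no role below.

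Matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_F$. Logarithms are natural.

### B. Contextual Fingerprint

Fix a round $r$. For $g\in\mathcal S$, a pair has type *in* if both of its nodes lie in $g$, and type *out* if exactly one does. Let $X_g(p)$ be the $2\times|\Sigma_r|$ matrix with a $1$ at the type and color of $p$, and zeros elsewhere. If $p$ has no node in $g$, set $X_g(p)=0$.

**Definition 1.** *(Exact and sampled features): Let $p_1,\dots,p_N$ be drawn independently and uniformly from $\mathcal P$. For $g\in\mathcal S$, set*

$$\psi_r(g)=\frac1{|\mathcal P|}\sum_{p\in\mathcal P}X_g(p),\qquad \widetilde\psi_r(g)=\frac1N\sum_{j=1}^N X_g(p_j).$$

These are the features of Algorithms 2 and 3 of [5], under the conventions of the proof given there. The exact counts are normalized by the number of pairs, and a sampled pair receives the same color and type as in the exact computation.

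**Theorem 1.** *Let $r\in\{1,\dots,\theta\}$, $\varepsilon\in(0,1]$ and $\nu\in(0,1)$. If*

$$N\ge\frac{15\,k}{\varepsilon^2},\qquad\text{where } k=\left\lceil\log\frac{|\mathcal S|}{1-\nu}\right\rceil,\tag{1}$$

*then, with probability at least $\nu$,*

$$\forall g\in\mathcal S:\quad \big\|\psi_r(g)-\widetilde\psi_r(g)\big\|_F\le\varepsilon.\tag{2}$$

This contains [5, Theorem 2], with the sample size prescribed in [5, Eq. (9)].

**Corollary 1.** *(Lesfari and Giroire): The same conclusion holds if*

$$N\ge\frac{8|\Sigma_\theta|}{\varepsilon^2}\log\frac{4|\mathcal S||\Sigma_\theta|}{1-\nu}.\tag{3}$$

For $\nu=1$, the size (3) is infinite. The statement in [5] then only asserts that some sample works, and taking every pair once gives zero error.

### C. Intrinsic Fingerprint

The other theorem of [5] concerns the lazy random walk on an activity graph with $n$ nodes and parts of sizes $s$ and $t$. Let $q_\tau$ be the law of the walk after $\tau$ steps from an arbitrary start, and let $\pi$ be its stationary law. For $\delta\in(0,1]$, [5, Theorem 1] asserts that

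$$\tau\ge\frac{2}{1+1/\sqrt{st}}\log\frac n\delta\quad\Longrightarrow\quad\|q_\tau-\pi\|_1\le\delta.\tag{4}$$

**Proposition 1.** *Implication (4) fails for the five-node activity graph of a single network flow.*

The argument in [5] needs a lower bound on the second *smallest* eigenvalue of the normalized Laplacian. The bound it quotes from [10] concerns the second *largest*. This has no bearing on Theorem 1 or Corollary 1.

## IV. Evaluation

### A. Proof ingredients

Table I compares the available routes to (2) for a fixed graph. Each ends with the same union bound over $\mathcal S$.

TABLE I: Routes to the approximation guarantee.

| Route | Steps | Imported result |
|---|---|---|
| Original [5] | Split over colors, split over coordinates, take a union bound over each | Hoeffding's inequality, proved by exponential moments |
| Bounded differences [2], [12] | Compute the variance, bound the expected error, check the differences | McDiarmid's inequality, proved by a martingale and exponential moments |
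| Vector martingales [8] | Bound the summands | Pinelis's inequality, which is itself the required vector tail bound |
| **This paper** | Expand one power, count its terms | Markov's inequality |

The original proof can be tidied by merging its union bounds. It then still rests on Hoeffding's inequality and still pays for every color. Our proof has no separate concentration result behind it, since the count itself yields the exponential tail.

### B. Sample size

Take $\varepsilon=0.05$ and $\nu=0.95$ as in the experiments of [5], and suppose for illustration that there are $1000$ hosts. Condition (1) asks for $60{,}000$ draws, whatever the number of colors. With $100$ colors, (3) asks for more than five million. Moreover, (1) can be evaluated without knowing anything about the coloring.

We have not optimized the constant $15$, and [8] gives a smaller one for fully independent draws. On the other hand, every term in our expansion involves at most $2k$ draws. The proof therefore applies unchanged to uniform draws that are only $2k$-wise independent.

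## V. Conclusion and Future Work

The approximation guarantee of *Nadege* follows from one expansion and one count. Keeping the error matrix whole shortens the proof and also frees the sample size from the number of colors. A natural next step is to replace (4) by a bound based on the actual spectral gap, and to measure how the new range and sample size affect detection on real traces.

## VI. Appendix

### Theorem 1 Proof

*Proof.* Fix $g\in\mathcal S$ and set $Y_j=X_g(p_j)-\psi_r(g)$. The $Y_j$ are independent and have mean zero. Each is the difference of two matrices with nonnegative entries and norm at most $1$. Hence $\|Y_j\|_F^2\le2$, and so $|\langle Y_i,Y_j\rangle|\le2$. Expand

$$\mathbb E\,\Big\|\sum_{j=1}^N Y_j\Big\|_F^{2k}=\sum_{j_1,\dots,j_{2k}=1}^N\mathbb E\big[\langle Y_{j_1},Y_{j_2}\rangle\cdots\langle Y_{j_{2k-1}},Y_{j_{2k}}\rangle\big].$$

If an index $j$ occurs exactly once in a tuple, the product is linear in $Y_j$, which is centered and independent of the other matrices. That term is therefore zero.

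Every remaining tuple has at most $k$ distinct indices. Since $N\ge k\ge1$, they all lie in some $k$-element subset of $\{1,\dots,N\}$. The number of these tuples is thus at most

$$\binom Nk k^{2k}\le\Big(\frac{eN}{k}\Big)^k k^{2k}=(eNk)^k,$$

and each contributes at most $2^k$. As $\sum_jY_j=N\big(\widetilde\psi_r(g)-\psi_r(g)\big)$, Markov's inequality gives

$$P\Big(\big\|\psi_r(g)-\widetilde\psi_r(g)\big\|_F\ge\varepsilon\Big)\le\frac{(2eNk)^k}{(N\varepsilon)^{2k}}=\Big(\frac{2ek}{N\varepsilon^2}\Big)^k\le e^{-k}\le\frac{1-\nu}{|\mathcal S|},$$

where we used (1) and $2e^2<15$. Summing over $g\in\mathcal S$ proves the theorem. □

### Corollary 1 Proof

*Proof.* The merge graph has an edge at $s_u$, while $s_u$ and $t_u$ are not adjacent. Edges and non-edges start with different colors and refinement keeps them apart, so $8|\Sigma_\theta|\ge16>15$. Also $k\le\log\frac{e|\mathcal S|}{1-\nu}\le\log\frac{4|\mathcal S||\Sigma_\theta|}{1-\nu}$. Hence (3) implies (1). □

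### Proposition 1 Proof

*Proof.* The graph is a path $u_0,\dots,u_4$ with unit weights, so $n=5$, $st=6$ and $\pi=\frac18(1,2,2,2,1)$. Let

$$h=\Big(1,\tfrac1{\sqrt2},0,-\tfrac1{\sqrt2},-1\Big).$$

The average of $h$ over the neighbors of any node $v$ is $h(v)/\sqrt2$. One lazy step therefore multiplies the expectation of $h$ by $\alpha=\frac12\big(1+\frac1{\sqrt2}\big)>0.85$. Since $\|h\|_\infty=1$ and $h\cdot\pi=0$, the walk started at $u_0$ satisfies

$$\|q_\tau-\pi\|_1\ge h\cdot(q_\tau-\pi)=\alpha^\tau.$$

For $\delta=0.01$, the threshold in (4) is less than $1.43\times6.22<9$. However, $\|q_9-\pi\|_1>0.85^9>0.23>\delta$. □
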